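# Flatness Away from Ties Adds a Dimension-Free Term to Dueling Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a $[0,1]$-valued submodular function on $n$ elements with $T$ noisy comparisons of neighbouring sets. Let $\psi$ be the inverse of the odd part of the known transfer function, and let $\Omega_\rho$ be its modulus of continuity. The minimax rate was known jointly in $n$ and $T$ only under conditions on $\psi$ throughout its domain. Otherwise the upper and lower bounds differed by a factor exponential in $n$. We remove every condition away from zero. If the earlier conditions hold on some neighbourhood of zero, the rate for all $n\ge2$ and $T\ge1$ is $\Theta_\rho(\min\{1,\,n\psi_{\rm cl}(\sqrt{n/T})+\Omega_\rho(T^{-1/2})\})$, where $\psi_{\rm cl}$ is $\psi$ continued by the constant one. This determines the rate of every real-analytic transfer function. With no condition on $\psi$ at all, we prove a joint lower bound and match it within $O(\log n)$ once the error is polynomially small in $n$.

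## 1 Introduction

In dueling submodular minimization (Sho & Ito, 2026), an algorithm submits two sets and receives a random sign. The mean of the sign is a transfer function $\rho$ of the difference of their values. A query is 1-local if the sets differ in at most one element. Write $R^{(1)}_{n,T}(\rho)$ for the minimax expected suboptimality after $T$ such queries on $n$ elements, and $\psi$ for the inverse of the odd part $\Gamma$ of $\rho$.

Anonymous (2026, Theorem 4) proved that this risk has order $\min\{1,n\psi_{\rm cl}(\sqrt{n/T})\}$ under two hypotheses: a condition on $\psi$ near zero, and a Dini-continuous derivative everywhere else. The second excludes kinks and flat points, and even some polynomial transfer functions. For these, the same paper places the risk between $c_\rho\Omega_\rho(T^{-1/2})$ and $O(2^{3n/2})\,\Omega_\rho(T^{-1/2})$, and leaves the joint rate open. How does the price of irregularity away from zero grow with the dimension?

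**An additive rate.** It does not grow. Under the condition near zero alone, Theorem 2 gives

$$R^{(1)}_{n,T}(\rho)=\Theta_\rho\Big(\min\Big\{1,\ n\psi_{\rm cl}\big(\sqrt{n/T}\big)+\Omega_\rho\big(T^{-1/2}\big)\Big\}\Big)\qquad(n\ge2,\ T\ge1).\tag{1}$$

No logarithmic factor is lost. Away from zero, $\rho$ need only be continuous and strictly increasing. For the polynomial $\rho_*(t)=t^5/5-t^3/6+t/16$ of Anonymous (2026), error $\epsilon$ takes $\Theta(n^3\epsilon^{-2}+\epsilon^{-6})$ comparisons.

**Arbitrary transfer functions.** Equation (1) can fail without a condition near zero. Theorem 5 introduces a multiscale modulus $\Lambda_{n,T}$ that bounds the risk from below for every $\rho$. When $\Lambda_{n,T}\le cn^{-9}$, it is also an upper bound up to a factor $O(\log n)$.

| Transfer function | Previous upper bound | This paper |
|---|---|---|
| Piecewise linear | $O(2^{3n/2}T^{-1/2})$ | $\Theta(n^{3/2}T^{-1/2})$ |
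| $\rho_*$ | $O(2^{3n/2}T^{-1/6})$ | $\Theta(n^{3/2}T^{-1/2}+T^{-1/6})$ |
| Analytic, with a nonzero flat point | $O(2^{3n/2}T^{-1/(2d_1)})$ | $\Theta(n(n/T)^{1/(2d_0)}+T^{-1/(2d_1)})$ |
| Arbitrary, $\Lambda_{n,T}\le cn^{-9}$ | $O(2^{3n/2}\Omega_\rho(T^{-1/2}))$ | $\Lambda_{n,T}$, within $O(\log n)$ |

Table 1: Risk under 1-local queries, capped at one, with constants depending on $\rho$. The orders $d_0,d_1$ are defined in Corollary 3. The middle column is Equation (43) of Anonymous (2026).

**Proof strategy.** A chain of sets has only a bounded number of large marginals, so irregularity costs little when evaluating one set. Subgradient descent, however, may meet different large marginals at each step. We therefore measure them only to a fixed accuracy during optimization. We show that this still gives a nearly optimal set with constant probability. The search branches on elements with large marginals, and a potential function bounds its depth independently of $n$. Accurate measurements of large marginals are needed only to choose among the candidates.

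### 1.1 Related Work

**Minimization from noisy feedback.** Ito (2019) treats noisy values. Sho & Ito (2026) introduce the dueling model and settle the linear case under 1-local queries. The closest work is Anonymous (2026). We use its multilevel estimator as a black box, and our lower bound takes direct sums of its two-element instances. Fox & Woodruff (2026) study noiseless comparisons of arbitrary sets for symmetric functions, a different model.

**Large marginals.** Gupta et al. (2013) branch on large marginals to split a bounded submodular function into $n^{O(1/\tau)}$ pieces that are $\tau$-Lipschitz. Feldman et al. (2013) arrange such pieces in a decision tree. Our insertion step is their branching step. Enumerating the pieces would lose a power of $n$, which our pruning step avoids. Its analysis uses the random-set inequality of Feige et al. (2011).

**Lattices and multilevel sampling.** Shrinking a lattice that contains a minimizer is a standard device in exact minimization (Iwata et al., 2001; Dadush et al., 2021). In Theorem 5 we use it to keep each marginal nearly constant. The estimator in that theorem is a randomized telescoping sum in the manner of Rhee & Glynn (2015).

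## 2 Model and Reduction

The unknown function $f:2^{[n]}\to[0,1]$ is submodular. The known function $\rho:[-1,1]\to(-1,1)$ is continuous and strictly increasing, and $\rho(0)=0$. A query $(S,S')$ with $|S\triangle S'|\le1$ returns a fresh sign of mean $\rho(f(S)-f(S'))$.

Fix a minimizer $S^\star$ and put $e(S)=f(S)-f(S^\star)$. The risk $R^{(1)}_{n,T}(\rho)$ is the infimum of $\sup_f\mathbb E\,e(\widehat S)$ over adaptive randomized algorithms that never make more than $T$ queries. Computation is not charged. We often use

$$e\ge0,\qquad e(S\cup S')+e(S\cap S')\le e(S)+e(S').\tag{2}$$

Write $S+j=S\cup\{j\}$, $f(j\mid S)=f(S+j)-f(S)$, and $[A,B]=\{S:A\subseteq S\subseteq B\}$. For a vector $p$, write $p(S)=\sum_{j\in S}p_j$.

**Symmetrization.** Put $\Gamma(t)=[\rho(t)-\rho(-t)]/2$, $a_\rho=\Gamma(1)$, $\psi=\Gamma^{-1}$, and $\psi_{\rm cl}(s)=\psi(\min\{s,a_\rho\})$. Randomizing the orientation of a query with gap $g$, and correcting the sign, gives a sign of mean $\Gamma(g)$. The original response laws $P_g$ satisfy

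$$\mathrm{KL}(P_x\|P_y)\le K_\rho|\Gamma(x)-\Gamma(y)|^2\qquad(x,y\in[-1,1])\tag{3}$$

for a finite $K_\rho$ (Anonymous, 2026, Lemma 7).

**Moduli.** For $0<b\le1$, define

$$\Omega(s;b)=\max\{y-x:\ 0\le x\le y\le b,\ \Gamma(y)-\Gamma(x)\le s\},\qquad\Omega_\rho(s)=\Omega(s;1).$$

This is the modulus of continuity of $\psi$ on $[0,\Gamma(b)]$, so it is nondecreasing and subadditive in $s$. Since $\Omega(1;b)=b$,

$$\Omega(t;b)\le(1+t/s)\,\Omega(s;b),\qquad\Omega(s;b)\ge\tfrac b2\min\{1,s\}.\tag{4}$$

Suppose $|g|\le b$, and let $\overline Y$ be an average of symmetrized signs. The *plug-in estimate* $\widehat g$ applies $\psi$ to the projection of $\overline Y$ onto $[-\Gamma(b),\Gamma(b)]$. By oddness and (4),

$$|\widehat g-g|\le2\,\Omega(s;b)\big(1+|\overline Y-\Gamma(g)|/s\big)\qquad(s>0).\tag{5}$$

**Lovász extension.** An ordering of $[n]$, with predecessor sets $P_j$, has *greedy vector* $g_j=f(j\mid P_j)$. It satisfies $g(S)\le f(S)-f(\varnothing)$, with equality at $[n]$, and hence $\|g\|_1\le2$. If the ordering sorts $w\in[0,1]^n$ decreasingly, then $g$ is a subgradient at $w$ of the convex Lovász extension $\widehat f$, and $\widehat f(w)=f(\varnothing)+\langle g,w\rangle$. Rounding $w$ at a uniform threshold gives a set of expected value $\widehat f(w)$. See Bach (2013).

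## 3 A Joint Minimax Rate without Conditions Away from Zero

A function is Dini-continuous if its modulus of continuity $\omega$ satisfies $\int_0^1\omega(t)\,dt/t<\infty$.

**Assumption 1 (Condition near zero).** For some $s_0\in(0,a_\rho)$, one of the following holds.

- (i) On $[0,s_0]$, $\psi$ has a positive Dini-continuous derivative.
- (ii) On $(0,s_0]$, $\psi'$ exists and is nonnegative, nonincreasing, and convex.

This is Assumption 3 of Anonymous (2026) with all requirements away from zero deleted.

**Theorem 2 (Joint minimax rate).** *Under Assumption 1, Equation (1) holds for all integers $n\ge2$ and $T\ge1$, with constants depending only on $\rho$.*

Under the earlier assumption, $\Omega_\rho\asymp\psi_{\rm cl}$, and (1) reduces to the earlier rate.

**Corollary 3.** *Let $\rho$ be real analytic on a neighbourhood of $[-1,1]$. Let $d_0$ be the order of vanishing of $\Gamma$ at zero, and $d_1$ the largest order of vanishing of $\Gamma-\Gamma(t)$ at a point $t\in[0,1]$. For $n\ge2$,*

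$$R^{(1)}_{n,T}(\rho)=\Theta_\rho\big(\min\{1,\ n(n/T)^{1/(2d_0)}+T^{-1/(2d_1)}\}\big).$$

*For any $\rho$ satisfying Assumption 1, the rate for $n\ge2$ is $\Theta_\rho(\min\{1,n^{3/2}/\sqrt T\})$ if and only if $\psi$ is Lipschitz.*

The main step is the following statement, in which $\Omega_\rho$ does not appear.

**Proposition 4 (Search with constant success probability).** *Under Assumption 1, there are $p_\rho>0$ and $C_\rho<\infty$ such that, for all $n$ and $T$, an algorithm making at most $T$ queries returns $X$ with*

$$\mathbb P\big(e(X)\le C_\rho\,n\psi_{\rm cl}(\sqrt{n/T})\big)\ge p_\rho\qquad\text{for every }f.$$

**Distorted marginals.** Replace $\psi$ by a regular function that agrees with it near zero and is within a small constant $\delta$ elsewhere. Marginals below a fixed threshold $\tau$ are then estimated as in the regular case. Larger ones acquire an extra bias of at most $\delta$. Subgradient descent loses an extra $O(\delta q)$, where $q$ is the average number of large marginals on its chains. If $q$ is of the order of the target error, we are done.

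**Insertion and pruning.** Otherwise, suppose that most large marginals are positive, and let $p$ be the distribution of the elements that carry them. If $p(S^\star)$ exceeds a constant, we draw an element from $p$ and force it into the solution. If not, we minimize $f$ plus a penalty of size at most about $q$. The penalty combines $p$ with

$$H^+(S)=\mathbb Ef(S\cup U),\qquad U\text{ a uniformly random subset of }[n].$$

At the resulting set, every missing element of $S^\star$ has a small marginal, while some other element has a large one. We delete the elements with large marginals. Each such deletion raises a potential defined by $H^+$ by a constant, so a bounded number of correct guesses suffices. Appendices A and B give the details.

**From candidates to the rate.** One set can be evaluated with root mean square error of the order in (1). We repeat the search with summable budgets and select a candidate by penalized evaluation (Appendix C). The lower bound in Theorem 2 follows from the next theorem.

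## 4 Arbitrary Transfer Functions

A chain can carry about $k$ marginals of size $1/k$, and each may lie near a flat point. This motivates

$$\Lambda_{n,T}=\max_{k\in[n]}\ k\,\Omega\big(\sqrt{k/T};\,1/k\big).$$

**Theorem 5.** *For every transfer function and all $n\ge2$, $T\ge1$,*

$$R^{(1)}_{n,T}(\rho)\ge c_\rho\Lambda_{n,T}.$$

*There are absolute constants $c,C>0$ such that $R^{(1)}_{n,T}(\rho)\le C\Lambda_{n,T}\log n$ whenever $\Lambda_{n,T}\le cn^{-9}$.*

The term $k=1$ is $\Omega_\rho(T^{-1/2})$. The term $k=n$ is at least $\min\{1,n\psi_{\rm cl}(\sqrt{n/T})\}$. Together they give the lower bound in (1).

For the upper bound, we first find a lattice of nearly optimal sets that contains $S^\star$. On it each element has an almost fixed marginal, so comparisons and step sizes can be allocated by the size of that marginal (Appendix D).

Theorem 5 also shows that Assumption 1 cannot simply be dropped from Theorem 2. For $\rho(t)=\frac12\operatorname{sgn}(t)\sqrt{|t|}$, we have $\Omega(s;b)\asymp\min\{b,s\sqrt b\}$, and so $\Lambda_{n,T}\asymp\min\{1,n/\sqrt T\}$. At $T=n^4$ this has order $1/n$, whereas the expression in (1) has order $1/n^2$.

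## 5 Discussion

Under Assumption 1, the two terms of the rate have separate causes. Behaviour near ties governs the search for candidates, and behaviour elsewhere governs the choice among them. Our constants are not practical: the proved success probability in Proposition 4 is $\exp(-O(\tau^{-1}\log(2/\tau)))$.

We do not settle every case outside Assumption 1. There the upper bound loses a factor $\log n$ and requires polynomially small error. Whether $\Lambda_{n,T}$ is the rate for every transfer function at every budget is open.

## A Descent with Distorted Marginals

In Appendices A to C, Assumption 1 holds and $C$ denotes constants depending only on $\rho$. Fix

$$\tau=\psi(s_0/2),\qquad\lambda=2^{-14}\tau^2,\qquad D=64/\tau,\qquad\delta=\lambda^2/(12D).$$

### A.1 A surrogate inverse

In both cases of Assumption 1, $\psi'(s_0/2)>0$. In case (ii), a zero derivative there would make $\psi$ constant on $[s_0/2,s_0]$.

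Approximate $\psi$ on $[s_0/2,a_\rho]$ by a strictly increasing piecewise linear function with the same endpoint values and initial slope $\psi'(s_0/2)$, and smooth its corners. Keep $\psi$ on $[0,s_0/2]$ and extend oddly. This gives an increasing bijection $\widetilde\psi:[-a_\rho,a_\rho]\to[-1,1]$ with $\|\widetilde\psi-\psi\|_\infty\le\delta$ and $\widetilde\psi\asymp\psi$.

The function $\widetilde\psi$ satisfies Assumption 1. It also has a Dini-continuous derivative on each compact subinterval of $(0,a_\rho]$; in case (ii), use that a convex function is locally Lipschitz. Thus it satisfies Assumption 3 of Anonymous (2026), and their results give the following.

**Lemma 6** (Anonymous, 2026, Lemmas 13 and 16, Appendix G.5). *There is an increasing concave $F$ on $[0,\infty)$ with $F(0)=0$, $F(s)\ge s$, and*

$$\min\{1,nF(s)\}\asymp_\rho\min\{1,n\psi_{\rm cl}(s)\},\qquad|\widetilde\psi(x)-\widetilde\psi(y)|\le CF(|x-y|).$$

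*For every integer $L\ge0$, with $s=2^{-L/2}$, there is an estimator of $\widetilde\psi(\mu)$ from iid signs of mean $\mu$. Uniformly over $|\mu|\le a_\rho$, it has bias at most $\beta=CF(s)$, expected cost $\nu\le2^L$, and second moment at most $M$, where $M\ge1$ and $\nu M\le C(F(s)/s)^2$.*

As an estimator of a marginal $g$, it therefore has bias at most

$$\beta+\delta\,\mathbf 1\{|g|>\tau\}.\tag{6}$$

Put $r(u)=nF(\sqrt{n/u})$. Then $r(u)\ge n^{3/2}/\sqrt u$, and $r(u/t)\le\sqrt t\,r(u)$ for $t\ge1$.

### A.2 Descent with a certificate

Let $H^-(S)=\mathbb Ef(S\cap U)$. Both $H^+$ and $H^-$ are submodular with values in $[0,1]$. A *penalty* $Q$ is one of

$$0,\qquad\lambda H^+(S)+p(S),\qquad\lambda H^-(S)+p([n]\setminus S),$$

where $p$ is a known probability vector. Every penalty is submodular with values in $[0,2]$.

The *mirror image* of a statement or step is the same statement or step for $S\mapsto f([n]\setminus S)$. Mirroring negates marginals, exchanges the ends of an interval, and exchanges the superscripts $+$ and $-$.

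**Lemma 7.** *Let $A\subseteq B$, $0<\eta\le1$, $G=f+\eta Q$ for a penalty $Q$, and $r=r(u)\le1$. A procedure of expected cost at most $Cu$ returns a point $\bar w$ with $\mathbf 1_A\le\bar w\le\mathbf 1_B$, and vectors $m^+,m^-\ge0$ supported on $B\setminus A$. There is a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E\le Cr$ such that, writing*

$$q=\|m^+\|_1+\|m^-\|_1,\qquad\Delta=\mathcal E+4\delta q+2\delta\eta/\tau,$$

*the following statements and their mirror images hold simultaneously for all $S\in[A,B]$:*

- *(a)* $\widehat G(\bar w)\le G(S)+\Delta$.
- *(b)* $m^+(\{j\notin S:f(j\mid S)\le\tau/4\})\le\frac4\tau\big(e(S)+2\eta+2\Delta\big)$.
- *(c)* $m^+(\{j\notin A:f(j\mid A)\le\tau/2\})\le\mathcal E$.
- *(d)* $q\le6/\tau+\mathcal E$.

*Proof.* **Descent.** Since $r\le1$, we have $u\ge n^3$. Use Lemma 6 with $2^L\in(u/(2n),u/n]$. Take $K=\lceil u/(n\nu)\rceil$ projected stochastic subgradient steps on $[0,1]^{B\setminus A}$, starting at the centre, with step size $\alpha=(MK)^{-1/2}$. Let $\bar w$ be the average of the iterates $w^1,\dots,w^K$.

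At step $t$, place $A$ first and then order $B\setminus A$ by decreasing $w^t$. Let $P^t_j$ be the predecessor sets. Let $g^t$ and $v^t$ be the greedy vectors of $f$ and $G$, restricted to $B\setminus A$. Form an estimate $\widehat v^t$ by applying Lemma 6 to each marginal of $f$. For the term $H^\pm$, draw a fresh $U$ and use the chain of sets $P^t_j\cup U$ or $P^t_j\cap U$. All queries are 1-local, the expected cost is at most $4u$, and each coordinate of $\widehat v^t$ has conditional second moment at most $9M$.

Let $h_t=|\{j:|g^t_j|>\tau\}|$, with average $\bar h$. Any chain has at most $2/\tau$ marginals of absolute value above $\tau$. By (6), the conditional bias of $\widehat v^t$ has $\ell_1$ norm at most $2n\beta+\delta h_t+2\delta\eta/\tau$.

Let $\xi^t$ be $\widehat v^t$ minus its conditional mean. The usual projection inequality gives, for all $x$ in the cube at once,

$$\frac1K\sum_t\langle v^t,w^t-x\rangle\le\mathcal E_0+\delta\bar h+2\delta\eta/\tau,$$

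$$\mathcal E_0=2n\beta+\frac1K\Big(\frac n{8\alpha}+\frac\alpha2\sum_t\|\widehat v^t\|_2^2+\Big|\sum_t\langle\xi^t,w^t\rangle\Big|+\Big\|\sum_t\xi^t\Big\|_1\Big).$$

Martingale differences are orthogonal, so $\mathbb E\mathcal E_0\le2n\beta+Cn\sqrt{M/K}\le Cr$.

Define the slack

$$\sigma_t(S)=f(S)-f(A)-g^t(S\setminus A)=\sum_{j\in B\setminus S}\big[g^t_j-f(j\mid S\cup P^t_j)\big],\tag{7}$$

with average $\bar\sigma(S)$. Each summand is nonnegative and at least $g^t_j-f(j\mid S)$. The slack is unchanged by mirroring. Since $Q$ is submodular, $v^t(S\setminus A)\le G(S)-G(A)-\sigma_t(S)$. Also $\langle v^t,w^t\rangle=\widehat G(w^t)-G(A)$. Convexity now gives

$$\widehat G(\bar w)-G(S)+\bar\sigma(S)\le\mathcal E_0+\delta\bar h+2\delta\eta/\tau.\tag{8}$$

**Counting large marginals.** By Hoeffding's inequality, $C\log(2n/r)$ comparisons give a test that flags a marginal $g$ as positive with probability at least $1/2$ if $g>\tau$, and at most $r/n$ if $g\le\tau/2$. Negative flags are defined symmetrically.

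For each $j\in B\setminus A$, draw $N=\lceil n/r\rceil$ independent uniform times $t$ and test $g^t_j$. Let $m^\pm_j$ be the fractions flagged. This costs $Cn^2r^{-1}\log(2n/r)\le Cn^3/r^2\le Cu$ comparisons.

Let $m=(m^+,m^-)$, and let $\mu=(\mu^+,\mu^-)$ be its mean given the descent. Then

$$\bar h\le2\|\mu\|_1,\qquad\|\mu\|_1\le4/\tau+2r.$$

The variable $\chi=\sum_{i:\mu_i>0}(m_i-\mu_i)^2/\mu_i$ has mean at most $2n/N\le2r$. The AM–GM inequality gives $\|m-\mu\|_1\le\delta\|\mu\|_1+\chi/\delta$. Hence $\|\mu\|_1\le2q+2\chi/\delta$, and

$$\delta\bar h\le4\delta q+2\chi/\delta,\qquad\|m-\mu\|_1\le2\delta q+2\chi/\delta,\qquad q\le6/\tau+3r+\chi/\delta.\tag{9}$$

Let $\mathcal E_1$ be the left side of (c) plus its mirror image. Since $g^t_j\le f(j\mid A)$, we have $\mathbb E\mathcal E_1\le2r$. Set $\mathcal E=\mathcal E_0+\mathcal E_1+3r+2\chi/\delta$. Then (c) and (d) hold. The right side of (8) is at most $\Delta$, which proves (a).

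Since $G(S)-\widehat G(\bar w)\le e(S)+2\eta$, (8) also gives $\bar\sigma(S)\le e(S)+2\eta+\Delta$. If $j$ lies in the set in (b) and $g^t_j>\tau/2$, it contributes at least $\tau/4$ to (7). That set therefore has $\mu^+$-mass at most $4\bar\sigma(S)/\tau+r$. By (9), $r+\|m-\mu\|_1\le\Delta$, and (b) follows. ∎

## B Proof of Proposition 4

### B.1 A potential function

**Lemma 8.** *If $X\subseteq X'$ and $j\notin X$, then*

$$H^+(X)-H^+(X')\ge\tfrac14e(X+j)-\tfrac12e(X')-\tfrac12e(X'+j).$$

*Proof.* Put $W=X'+j$. Submodularity for the sets $X\cup U$ and $X'\cup(U\cap W)$ gives

$$f(X\cup U)-f(X'\cup U)\ge e(X\cup(U\cap W))-e(X'\cup(U\cap W)).$$

The subtracted term has mean $\frac12e(X')+\frac12e(X'+j)$. With probability $1/2$ we have $j\in U$, and then $X\cup(U\cap W)$ is uniform on $[X+j,W]$. Pair each set in this interval with its complement in the interval. By (2), the values of $e$ on each pair sum to at least $e(X+j)$. ∎

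**Lemma 9.** *Suppose sets $X_1,\dots,X_k$ and elements $j_s\notin X_s$ satisfy*

$$e(X_s)\le2\lambda,\qquad f(j_s\mid X_s)>\tau/4,\qquad e(X_i+j_s)\le20\lambda\quad(i<s).$$

*Then $k\le35/\tau$.*

*Proof.* Otherwise keep only the first $k=\lceil34/\tau\rceil\le35/\tau$ terms. Put $Z_s=X_1\cap\dots\cap X_s$. For $s\ge2$, (2) gives $e(Z_{s-1})\le2\lambda k$ and $e(Z_{s-1}+j_s)\le20\lambda k$. Also $e(Z_s+j_s)\ge f(j_s\mid Z_s)>\tau/4$. By Lemma 8,

$$H^+(Z_s)-H^+(Z_{s-1})\ge\tau/16-11\lambda k\ge\tau/32.$$

Summing gives $H^+(Z_k)-H^+(Z_1)\ge33/32$, which is impossible. ∎

### B.2 The search

Fix a budget parameter $u$. Put $\eta_\ell=2^\ell C_1r(u)$, where $C_1\ge1$ is a large constant chosen below. If $\eta_0>1$, every set has $e\le\eta_0$, and we return $\varnothing$.

Otherwise start with $A=\varnothing$ and $B=[n]$, and run at most $\lceil80/\tau\rceil$ stages of the following form. Return $\varnothing$ if the search aborts or runs out of stages.

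1. For $\ell=0,1,\dots$, call Lemma 7 on $[A,B]$ with budget $2^{-\ell}u$ and $\eta=\eta_\ell$. For $\ell=0$, use $Q=0$. For $\ell\ge1$, take whichever of $m^+,m^-$ from call $\ell-1$ has larger mass, normalize it to a probability vector $p$, and use the penalty with that sign. Stop at the first call with $q\le D\eta_\ell$. Abort rather than make a call with $\eta_\ell>1$.
2. Round the last $\bar w$ to a set $X\in[A,B]$. If the last call had $\ell=0$, return $X$.
3. Otherwise, if the last penalty had sign $+$, toss a fair coin to choose one of the two steps below. For sign $-$, use their mirror images.
   - *Insertion.* Draw $j$ from $p$ and add it to $A$.
   - *Pruning.* For each $j\in B\setminus X$, test $f(j\mid X)\le16\lambda$ against $f(j\mid X)\ge18\lambda$, with error probability at most $1/(2n)$. Delete $j$ from $B$ if the test reports the second alternative.

Each call is admissible, since $r(2^{-\ell}u)\le2^{\ell/2}r(u)\le\eta_\ell\le1$. Pruning costs $Cn\log(2n)\le Cu$. The whole search thus has expected cost at most $C_0u$ for a constant $C_0\ge1$.

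### B.3 Analysis of a stage

Call a stage *good* if it preserves $S^\star\in[A,B]$ and does one of the following, or its mirror image:

- it returns $X$ with $e(X)\le\eta_0$;
- it inserts an element $j$ with $f(j\mid A)>\tau/2$;
- it prunes at a set $X$ with $e(X)\le2\lambda$, some $j\notin X$ in the old $B$ has $f(j\mid X)>\tau/4$, and every $j$ in the new $B$ has $e(X+j)\le20\lambda$.

We claim that, given any history with $S^\star\in[A,B]$, the next stage is good with probability at least $\lambda^2/8$.

By Markov's inequality, the probability that some call has $\mathcal E>\delta\eta_\ell$ is at most $\sum_\ell C2^{-\ell/2}/(\delta C_1)$. Choose $C_1$ to make this at most $1/2$. Condition on the outcomes of the calls, and assume that all have $\mathcal E\le\delta\eta_\ell$.

By Lemma 7(d), every call has $q\le7/\tau$. The loop therefore stops no later than the index with $\eta_\ell\in(1/2,1]$, and does not abort. Let $\eta$ and $G$ belong to the last call. For that call,

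$$\Delta\le\delta\eta(1+4D+2/\tau)\le6D\delta\eta=\lambda^2\eta/2.$$

By Lemma 7(a) and Markov's inequality, with probability at least $1/2$ the rounding satisfies

$$G(X)\le\min_{[A,B]}G+\lambda^2\eta.\tag{10}$$

If $\ell=0$, this makes the stage good. Suppose $\ell\ge1$ and, by symmetry, that the sign is $+$. Mark quantities from call $\ell-1$ with primes. Thus $\eta'=\eta/2$, $q'>D\eta'$, and $p$ normalizes a vector of mass at least $q'/2$.

**Case $p(S^\star)>\lambda^2$.** By Lemma 7(c), the elements with $f(j\mid A)\le\tau/2$ have $p$-mass at most $2\delta\eta'/q'\le\lambda^2/2$. With probability at least $\lambda^2/4$, the stage inserts an element of $S^\star$ with $f(j\mid A)>\tau/2$, and is good.

**Case $p(S^\star)\le\lambda^2$.** With probability at least $1/8$, (10) holds, the coin selects pruning, and no test errs. We show that the stage is then good.

Compare $X$ with $S^\star$ in (10). Since $0\le H^+\le1$, we get $e(X)+\eta p(X)\le(\lambda+2\lambda^2)\eta$. Hence

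$$e(X)\le2\lambda\eta,\qquad p(X)\le2\lambda.\tag{11}$$

Next compare $X$ with $X'=X\cup S^\star$. By (2), $e(X')\le e(X)$. Also $p(X')\le p(X)+\lambda^2$. So (10) gives $H^+(X)-H^+(X')\le2\lambda$. For $j\in S^\star\setminus X$ we have $X'+j=X'$, and Lemma 8 gives

$$f(j\mid X)\le e(X+j)\le4(2\lambda+2\lambda)=16\lambda.$$

No element of $S^\star$ is deleted. Every surviving $j$ has $e(X+j)\le2\lambda+18\lambda$.

It remains to find an element with a large marginal at $X$. We have $e(X)\le\eta'$ and $\Delta'\le5\delta q'$. Lemma 7(b) for call $\ell-1$ holds for all sets at once, so it applies to $X$:

$$p(\{j\notin X:f(j\mid X)\le\tau/4\})\le\frac2{q'}\cdot\frac4\tau\Big(\frac{3q'}D+10\delta q'\Big)\le\frac{32}{\tau D}=\frac12.$$

By (11), $p(X)<1/2$. So some $j\notin X$ in the support of $p$, which lies in the old $B$, has $f(j\mid X)>\tau/4$. This proves the claim.

### B.4 The number of stages

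Consider a run whose stages are all good. The set $A$ only grows, so the marginals of its insertions lie on one chain. There are at most $4/\tau$ of them. The set $B$ only shrinks, so successive prunings satisfy the hypotheses of Lemma 9. There are at most $35/\tau$ of them. Including mirror images, at most $78/\tau$ stages fail to return.

The search therefore returns $X$ with $e(X)\le C_1r(u)$ with probability at least $p_0=(\lambda^2/8)^{\lceil80/\tau\rceil}$.

Take $u=p_0T/(2C_0)$, and abort before exceeding $T$ comparisons. By Markov's inequality, the success probability remains at least $p_\rho=p_0/2$. On success, $e(X)\le C\min\{1,r(T)\}$. Lemma 6 converts this into the stated bound. ∎

## C Proof of the Joint Minimax Rate

Put $\varepsilon(T)=\min\{1,r(T)+\Omega_\rho(T^{-1/2})\}$. By Lemma 6, this has the order in (1). By (4), $\varepsilon(T/t)\le2\sqrt t\,\varepsilon(T)$ for $t\ge1$.

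### C.1 Evaluating one set

**Lemma 10.** *For any set $X$, at most $T$ comparisons give an estimate of $f(X)-f(\varnothing)$ with $L^2$ error at most $C\varepsilon(T)$.*

*Proof.* Let $k=\lceil4/\tau\rceil$. If $T<2\max\{n,k\}$, then $\varepsilon(T)$ is bounded below, and we return zero.

Otherwise fix a chain from $\varnothing$ to $X$, and query each edge $m=\lfloor T/(2n)\rfloor$ times. Select the $k$ edges with the largest absolute sample means, or all edges if there are fewer. Estimate each selected marginal by the plug-in rule with $b=1$ and $\lfloor T/(2k)\rfloor$ fresh comparisons. Estimate each other marginal by applying $\widetilde\psi$ to its sample mean, projected onto $[-a_\rho,a_\rho]$. Return the sum, projected onto $[-1,1]$.

By (4) and (5), the selected edges contribute $L^2$ error at most $C\Omega_\rho(T^{-1/2})$. By Lemma 6 and $F(t)\le(1+t/s)F(s)$, the first-pass estimates of all marginals with $|g|\le\tau$ have total $L^2$ error at most $CnF(m^{-1/2})\le Cr(T)$.

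At most $k$ edges have $|g|>\tau/2$. So an edge with $|g|>\tau$ can be left unselected only if some sample mean deviates by at least $(\Gamma(\tau)-\Gamma(\tau/2))/2$. By Chebyshev's inequality, this has probability at most $Cn/m$. It contributes $L^2$ error at most $C\sqrt{n/m}\le Cr(T)$. Finally, the error never exceeds two. ∎

### C.2 Choosing a candidate

*Proof of Theorem 2.* The lower bound was derived from Theorem 5 in Section 4. For the upper bound, assume $T\ge4$, since otherwise any output suffices. Write $\varepsilon=\varepsilon(T)$.

For $1\le i\le\sqrt T/2$, put $T_i=\lfloor T/(4i^2)\rfloor$. Run an independent search with budget $T_i$ to get $X_i$. Then apply Lemma 10 with budget $T_i$ to get an estimate $y_i$. The total cost is at most $2\sum_iT_i\le T$. Return the set $\widehat X=X_i$ that minimizes $y_i+i^4\varepsilon$.

Let $d_i=|y_i-f(X_i)+f(\varnothing)|$. Given all the candidates, $d_i$ has $L^2$ norm at most $Ci\varepsilon$. The selection rule implies, for every $i$,

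$$e(\widehat X)\le e(X_i)+d_i+i^4\varepsilon+\sum_l(d_l-l^4\varepsilon)_+.$$

Since $(d-t)_+\le d^2/(4t)$, the last sum has mean at most $C\varepsilon\sum_ll^{-2}$.

The events $e(X_i)\le Ci\varepsilon$ are independent, and each has probability at least $p_\rho$. Apply the display at the first index where one occurs. That index has a geometric tail, so the expected contribution is at most $C\varepsilon$. The probability that none occurs is at most $(1-p_\rho)^{\lfloor\sqrt T/2\rfloor}\le CT^{-1/2}\le C\varepsilon$. ∎

## D Proof of Theorem 5

Write $\Lambda=\Lambda_{n,T}$.

### D.1 The lower bound

Fix $k\in[n]$. Put $m=\max\{1,\lfloor k/2\rfloor\}$, so that $k/3\le m\le k$ and $2m\le n$. Let $s=\sqrt{m/(2K_\rho T)}$. Choose $x\le y\le1/k$ attaining $d=y-x=\Omega(s;1/k)$.

We use the two-element functions of Anonymous (2026). Both equal $y$ on singletons. On the empty and full sets, $f_0$ takes the values $0,d$, and $f_1$ takes the values $d,0$. Both are submodular because $d\le2y$. For $v\in\{0,1\}^m$, add copies of $f_{v_1},\dots,f_{v_m}$ on disjoint pairs of elements. The sum has values in $[0,1]$.

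Decode $\widehat v_i=1$ exactly when the output contains pair $i$. Each wrong bit adds at least $d$ to the suboptimality. A 1-local query concerns at most one pair, and flipping that pair's bit exchanges the gaps $x,y$ or $-x,-y$. By (3) and the chain rule, flipping bit $i$ gives a transcript divergence of at most $K_\rho s^2\,\mathbb E_vN_i$, where $N_i$ counts the queries on pair $i$.

Since $\sum_iN_i\le T$, the inequalities of Pinsker and Jensen show that, for uniform $v$, the expected number of wrong bits is at least

$$\frac m2\Big(1-\sqrt{K_\rho s^2T/(2m)}\Big)=\frac m4.$$

The risk is thus at least $md/4$, which is at least $c_\rho k\,\Omega(\sqrt{k/T};1/k)$ by (4). Maximize over $k$. ∎

### D.2 A lattice of nearly optimal sets

From now on all constants are absolute. Let $C_2$ be a large constant, and assume $\Lambda\le1/(3C_2n^9)$. By (4), $\Lambda\ge\frac12\min\{1,\sqrt{n/T}\}$, so $T\Lambda^2\ge n/4$.

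Let $k\in[n]$, $|g|\le1/k$, and $\Lambda\le z\le1$. Equation (5) with $s=\sqrt{k/T}$ gives

$$|\widehat g-g|\le\frac2k\Big(z+\Lambda\sqrt{T/k}\,\big|\overline Y-\Gamma(g)\big|\Big).$$

We use two consequences.

- **(E1)** At most $5(T/k)(\Lambda/z)^2$ comparisons give an estimate $\widehat g(z)$ with $L^2$ error at most $4z/k$.
- **(E2)** For any marginal, $O(T(\Lambda/z)^2\log(2/\alpha))$ comparisons give error at most $4z$ with probability at least $1-\alpha$.

A *lattice* is a nonempty family $\mathcal L$ closed under union and intersection. We recall its standard representation. The convex hull of its indicator vectors is cut out of the cube by constraints $w_i=0$, $w_i=1$, and $w_i\le w_j$. Threshold rounding maps this polytope into $\mathcal L$. The elements that are not fixed split into *blocks*, the maximal groups that no member of $\mathcal L$ separates. Every maximal chain of $\mathcal L$ adds one block at a time.

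Fix an order inside each block. Call an ordering of $[n]$ *admissible* if it refines a maximal chain of $\mathcal L$ and respects these orders. Every point of the polytope is sorted by an admissible ordering. The block sums of its greedy vector form a subgradient of $\widehat f$ in block coordinates.

Call $\mathcal L$ *$\gamma$-optimal* if $S^\star\in\mathcal L$ and $e\le\gamma$ on $\mathcal L$. The block sums are then at most $\gamma$ in absolute value.

**Lemma 11.** *Let $\mathcal L$ be $\gamma$-optimal, with $C_2n^8\Lambda\le\gamma\le1$. Using $O(n^{15}T(\Lambda/\gamma)^2\log(\gamma/\Lambda))$ comparisons, one can find a sublattice that is $\gamma/2$-optimal with probability at least $1-(\Lambda/\gamma)^2$.*

*Proof.* Put $\zeta=\gamma/(8n^2)$. A *pattern* is a condition of the form "$i\in S$", "$j\notin S$", or "$i\in S$ and $j\notin S$". The members of $\mathcal L$ that satisfy a pattern form a lattice, if there are any.

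On $\mathcal L$ and on each of these $O(n^2)$ lattices, we estimate $\min f-f(\varnothing)$ within $\zeta$. To do so, run projected subgradient descent in block coordinates, measuring every marginal within $\zeta/(4n)$. The diameter is at most $\sqrt n$. The estimated subgradients have norm at most $2\gamma\sqrt n$ and $\ell_1$ error at most $\zeta/4$. After $O(n^6)$ steps the average iterate is $\zeta/2$-optimal, and one more chain evaluates it within $\zeta/4$.

In total we measure $O(n^9)$ marginals to an accuracy of order $\gamma/n^3$. By (E2) and a union bound, this has the stated cost and failure probability.

Forbid each pattern whose estimate exceeds the estimate for $\mathcal L$ by more than $2\zeta$. The members of $\mathcal L$ that satisfy no forbidden pattern are closed under union and intersection. Return this family, or $\mathcal L$ if it is empty.

Suppose all estimates are accurate. Then $S^\star$ survives, and each pattern satisfied by a survivor $S$ is satisfied by some set with $e\le4\zeta$. If $\varnothing\ne S\ne[n]$, choose such a set $S_{ij}$ for each $i\in S$ and $j\notin S$. Then $S=\bigcup_{i\in S}\bigcap_{j\notin S}S_{ij}$, and (2) gives $e(S)\le4n^2\zeta=\gamma/2$. For $S=\varnothing$ or $S=[n]$, use the one-element patterns in the same way. ∎

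Start with $\mathcal L=2^{[n]}$ and $\gamma=1$. Apply Lemma 11 and halve $\gamma$ until $C_2n^8\Lambda/2\le\gamma<C_2n^8\Lambda$. The costs sum to $O(T\log(C_2n)/(C_2^2n))$, which is at most $T/4$ for large $C_2$. The final value satisfies $\gamma\le1/(3n)$.

### D.3 Descent with fixed scales

On a $\gamma$-optimal lattice, the marginal of a block element varies by at most $2\gamma$ over admissible orderings. To see this, suppose a block is added after $X$ in one ordering and after $X'$ in another. It can also be added after $X\cap X'$ within $\mathcal L$. Its marginals there dominate those after $X$ and after $X'$ coordinatewise, while the block sums differ by at most $2\gamma$.

Use (E2) to estimate the greedy vector of one admissible ordering by $\widehat g^{\,0}$, with error at most $\gamma$ per coordinate and failure probability at most $(\Lambda/\gamma)^2$. This costs at most $T/4$. For each block element $j$, put

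$$\theta_j=\min\{1,|\widehat g^{\,0}_j|+1/n\},\qquad k_j=\lfloor1/\theta_j\rfloor\in[n].$$

The output will belong to every lattice constructed. If the first failure occurs at parameter $\gamma$, the loss is therefore at most $\gamma$. Failures contribute at most $\sum_\gamma\gamma(\Lambda/\gamma)^2\le2\Lambda$ to the risk, so assume there are none. Then every admissible ordering has $|g_j|\le1/k_j$, and $\sum_j1/k_j\le2\sum_j\theta_j\le8$.

Put $z_\ell=2^{-\ell}n\gamma$ and $L=\log(z_0/\Lambda)$. Then $L=O(\log n)$, and $L$ is large when $C_2$ is. Let $\ell^*$ be the largest index with $z_{\ell^*}\ge7L\Lambda$, so that $0\le\ell^*\le2L$. Estimate $g_j$ by

$$Z_j=\widehat g(z_0)+\sum_{\ell=1}^{\ell^*}4^\ell I_\ell\big[\widehat g(z_\ell)-\widehat g(z_{\ell-1})\big].$$

Here the $I_\ell$ are independent Bernoulli variables of mean $4^{-\ell}$. Each $\widehat g$ is a fresh estimate from (E1) with $k=k_j$, and a bracket is evaluated only when $I_\ell=1$. The means telescope, and each of the independent terms has variance $O(z_0^2/k_j^2)$. Hence

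$$|\mathbb EZ_j-g_j|\le56L\Lambda/k_j,\qquad\|Z_j-g_j\|_{L^2}=O(\sqrt L\,z_0/k_j).$$

Estimating all block elements costs at most $240LT(\Lambda/z_0)^2$ in expectation.

Give block $E$ the weight $\omega_E=\sum_{j\in E}1/k_j$. Run $K=\lfloor(z_0/\Lambda)^2/(2000L)\rfloor$ steps of projected stochastic subgradient descent in the norm $(\sum_E\omega_Ew_E^2)^{1/2}$, with step size $1/(z_0\sqrt{LK})$. Round the average iterate.

The polytope has diameter at most $\sqrt8$ in this norm. Since $|g(E)|\le\gamma\le z_0\omega_E$, the squared dual norm of an estimated subgradient has mean

$$\sum_E\mathbb E[Z(E)^2]/\omega_E=O(Lz_0^2).$$

The bias has $\ell_1$ norm $O(L\Lambda)$. The expected suboptimality is therefore $O(z_0\sqrt{L/K}+L\Lambda)=O(L\Lambda)$.

Finally, cap this descent at $T/2$ comparisons, and return any member of $\mathcal L$ if it is interrupted. Its uncapped cost is a sum of independent terms in $[0,b]$, where $b=10T/(7L)^2$, with total mean at most $T/8$. Since $e^x\le1+2x$ on $[0,1]$, interruption has probability at most

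$$\exp(-T/(4b))\le e^{-L}=\Lambda/z_0.$$

An interruption loses at most $\gamma\le z_0$. The total risk is $O(\Lambda\log n)$, and the total cost is at most $T$. ∎

## E Proof of Corollary 3

Let $\rho$ be analytic. If $d_0=1$, Assumption 1(i) holds. If $d_0>1$, then $\psi(s)=\phi(s^{1/d_0})$ for small $s\ge0$, where $\phi$ is analytic, $\phi(0)=0$, and $\phi'(0)>0$. Near zero, the first three derivatives of $\psi$ have the signs of those of $s^{1/d_0}$, so Assumption 1(ii) holds. In both cases $\psi_{\rm cl}(s)\asymp\min\{1,s^{1/d_0}\}$.

The derivative $\Gamma'$ has finitely many zeros in $[0,1]$, each of order at most $d_1-1$. Integration gives $\Gamma(y)-\Gamma(x)\gtrsim(y-x)^{d_1}$ for $x\le y$. This is tight on short intervals at a point of order $d_1$. So $\Omega_\rho(s)\asymp s^{1/d_1}$ for $s\le1$, and Theorem 2 gives the first claim.

For the second claim, Assumption 1 implies $\psi(s)\gtrsim s$. If $\psi$ is Lipschitz, then $\psi(s)\asymp s$ and $\Omega_\rho(s)\lesssim s$, and (1) gives the rate. Conversely, that rate at $n=2$ forces $\Omega_\rho(T^{-1/2})\lesssim T^{-1/2}$. By monotonicity, $\Omega_\rho(s)\lesssim s$ for all $s$, so $\psi$ is Lipschitz. ∎
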